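# A counting proof of integrality for the local-global formulation of the generalized minimum spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local-global formulation of the generalized minimum spanning tree (GMST) problem rests on a result of Pop, Kern and Still: if the connections between the clusters are fixed and contain no cycle, then the remaining linear program has only integral extreme points. We prove this result by comparing the number of positive variables with the number of equations. The proof needs no induction and constructs no integral solution, convex combination or dual solution. We also include a short proof that the GMST problem is NP-hard on trees.

*Keywords:* Combinatorial optimization; Generalized minimum spanning tree problem; Integral polyhedra; Extreme points

## 1. Introduction

In the generalized minimum spanning tree (GMST) problem, the nodes of a graph are divided into clusters, and one looks for a cheapest tree that meets every cluster in exactly one node. The problem is due to Myung, Lee and Tcha [11], who proved it NP-hard. Pop [12] showed that it remains so on trees.

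Pop, Kern and Still [13] separated the *global* decision, which clusters to link, from the *local* decision, which nodes and edges realize the links. The main result proved in their paper, Proposition 2, says that the linear relaxation of the local problem is integral when the global links form a spanning tree. They remark that the same holds for forests. Their formulation and their solution procedure depend on this result.

The same fact is known for graphical models on trees [15], and there are related results for constraint satisfaction [7], dynamic programming [10] and binary polynomial optimization [2]. The usual proofs build something step by step along the tree, such as an integral solution, a probability distribution or a dual solution.

We prove the result, for trees and for forests, by a single count. Once the global tree is rooted, the count shows that an extreme point uses only one node of the root cluster. Since any cluster can be the root, nothing more is needed. Counts of this kind go back to the work of Dantzig [5] and Veinott [14] on Leontief substitution systems. Our contribution is to combine such a count with the free choice of the root, which removes the step-by-step construction. Section 4 compares the arguments.

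## 2. Definition and complexity

Let $G=(V,E)$ be a simple undirected graph with edge costs $c_e$, and let the *clusters* $V_1,\dots,V_m$ partition $V$. Every edge has its ends in two different clusters. A *generalized spanning tree* is a tree in $G$ with exactly one node in each cluster, and the GMST problem is to find one of least cost.

The following theorem of Pop [12] is quoted in [13] without proof. It is not used later, but we prove it so that both numbered results of [13] are covered.

**Theorem 1.** *The GMST problem is NP-hard when $G$ is a tree, even if all costs are $0$ or $1$.*

**Proof.** We reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete [4]. Given a formula, build a tree as follows.

- A node $\rho$ forms a cluster by itself.
- Each variable gives a cluster consisting of its two literals, both joined to $\rho$.
- Each clause gives a cluster of new leaves: one attached to each literal of the clause, and a spare one attached to $\rho$.

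The edges at spare leaves cost $1$, and all other edges cost $0$. A generalized spanning tree of cost $0$ amounts to a choice of one literal for each variable and, for each clause, of a leaf attached to a chosen literal. Such a choice exists if and only if the formula is satisfiable. $\square$

Pop's reduction starts from set cover. Reductions like the one above are familiar for the colorful motif problem on trees [1,6], and we claim no novelty for it.

## 3. The local-global formulation

Let $y=(y_{lr})$ be a 0–1 vector indexed by the unordered pairs of clusters. It describes a graph $F$ on the clusters, in which $V_l$ and $V_r$ are *neighbours* when $y_{lr}=1$. For $x\in\mathbb R^E$ and $z\in\mathbb R^V$ we write

$$z(V_k)=\sum_{i\in V_k}z_i,\qquad x(i,V_r)=\sum_{j\in V_r:\ \{i,j\}\in E}x_{ij},\qquad x(V_l,V_r)=\sum_{i\in V_l}x(i,V_r).$$

The polyhedron $P_{local}(y)$ of [13] consists of all $(x,z)\geqslant 0$ such that

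$$z(V_k)=1\qquad\text{for all } k, \tag{1}$$

$$x(V_l,V_r)=y_{lr}\qquad\text{for all } l\neq r, \tag{2}$$

$$x(i,V_r)\leqslant z_i\qquad\text{for all } r \text{ and all } i\notin V_r. \tag{3}$$

By (1) and (2), every coordinate is at most $1$.

**Proposition 2.** *If $F$ is a spanning tree on the clusters, or more generally a forest, then every extreme point of $P_{local}(y)$ is a 0–1 vector.*

**Proof.** By (2), the variables of edges between non-neighbouring clusters vanish, and we discard them. For such clusters, (3) only repeats $z\geqslant0$. Thus $P_{local}(y)$ is the product of the polyhedra of the components of $F$, and we may assume that $F$ is a tree. Root it at an arbitrary cluster $V_k$.

*The equations.* If $V_l$ and $V_r$ are neighbours, then summing (3) over $i\in V_l$ gives $1$ on both sides, so each of these inequalities is tight. Every point of $P_{local}(y)$ therefore satisfies

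$$z(V_k)=1, \tag{4}$$

$$x(i,V_r)=z_i\qquad\text{for every node } i \text{ and every neighbour } V_r \text{ of its cluster}. \tag{5}$$

Conversely, summing (5) gives $z(V_l)=x(V_l,V_r)=z(V_r)$ for neighbours. As $F$ is connected, (4) and (5) imply (1) and (2). Hence $P_{local}(y)$ is the set of nonnegative solutions of (4) and (5).

*The count.* Let $(x,z)$ be an extreme point. Delete the variables that are zero at this point, together with the equations (5) in which $z_i=0$, which now read $0=0$. Suppose that $q$ equations (5) remain. Then at most $q+1$ variables remain. Otherwise the remaining $q+1$ equations, made homogeneous, would have a solution $d\neq0$, and both points $(x,z)\pm\varepsilon d$ would be feasible for small $\varepsilon>0$.

Let each remaining equation $x(i,V_r)=z_i$ take one of its positive variables:

- if $V_r$ is the parent of the cluster of $i$, it takes $z_i$;
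- if $V_r$ is a child of the cluster of $i$, it takes some $x_{ij}>0$ with $j\in V_r$, which exists because $z_i>0$.

No variable is taken twice, since a cluster has at most one parent and an edge variable can be taken only at its end in the parent cluster. So $q$ variables are taken, and at most one is left over. But no $z_i$ with $i\in V_k$ is taken, because the root has no parent. Hence at most one of these $z_i$ is positive, and by (4) it equals $1$.

The root was arbitrary, so $z$ selects one node in every cluster and is a 0–1 vector. By (3), only the edge joining the selected nodes of two neighbouring clusters can have a positive value, and by (2) that value is $1$. $\square$

The hypothesis on $F$ cannot be dropped, as was observed in [13]. For example, take the clusters $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, let $F$ be the triangle on them, and let $G$ be the cycle $1,3,5,2,4,6,1$. The point with all coordinates $\frac12$ is feasible. No integral point is feasible, because $G$ contains no triangle.

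The decomposition statement proved in [13] follows at once, and so does the validity of the local-global formulation.

**Corollary 3.** *If $F$ is a spanning tree on the clusters, then $P_{local}(y)$ is the convex hull of the incidence vectors of the generalized spanning trees that link the clusters according to $F$. Consequently, whenever a generalized spanning tree exists, the optimal value of the GMST problem is*

$$\min\Big\{\sum_{e\in E}c_ex_e\ :\ y \text{ describes a spanning tree on the clusters},\ (x,z)\in P_{local}(y)\Big\},$$

*with no integrality condition on $x$ or $z$.*

**Proof.** By (1)–(3), the 0–1 points of $P_{local}(y)$ are exactly the stated incidence vectors. A bounded polyhedron is the convex hull of its extreme points, so Proposition 2 gives the first claim. The second follows because every generalized spanning tree links the clusters according to some spanning tree $F$. $\square$

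## 4. Comparison with earlier proofs

The observation that (3) is tight for neighbouring clusters is taken from [13]. Any proof that works with the equations (5) needs it, so we compare the arguments from that point on.

*Subtracting trees.* The proof in [13] first shows, by a maximality argument, that the support of a feasible point contains a generalized spanning tree. It then subtracts a multiple of this tree, rescales, and applies induction on the size of the support.

*Sampling.* The shortest earlier proof known to us is the probabilistic one for graphical models; see [15]. A node of the root cluster is drawn according to $z$. Given a node $i$, a node $j$ of each child cluster is drawn with probability $x_{ij}/z_i$. One checks that nodes with $z_i=0$ are never reached, and proves by induction on the depth that the random tree has expectation $(x,z)$.

*Gluing and duality.* One can also glue integral polytopes along shared coordinates, one piece at a time [3,8], or merge decompositions from the leaves upwards [7]. For bounded treewidth formulations of binary polynomial optimization, Choudhary, Dey and Sahinidis [2] give two further proofs. One writes a fractional solution as the midpoint of two feasible points, and the other constructs optimal primal and dual solutions.

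*Leontief systems.* This is the work closest to ours. With suitable signs, every column of (4)–(5) has exactly one positive entry, so the rooted system is a Leontief substitution system. Matching rows with positive variables is the classical way to study the extreme points of such systems [5,14], and similar counts are standard in iterative rounding [9]. With a fixed root, the matching identifies the support, and integrality of the values is then propagated from the root downwards. For related polyhedral descriptions of dynamic programs, see [10]. In our setting the same polyhedron has such a description for every root, so the conclusion at the root is the whole result. We have not seen this shortcut elsewhere.

The proof in Section 3 thus avoids the recursive construction and the verification that goes with it. It uses two elementary facts: a homogeneous linear system with more unknowns than equations has a nonzero solution, and a node of a rooted tree has at most one parent. Unlike the subtraction and sampling proofs, it does not exhibit a convex decomposition of a given fractional point. The existence of one follows from Corollary 3.

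## References

[1] A.M. Ambalath, R. Balasundaram, C. Rao H, V. Koppula, N. Misra, G. Philip, M.S. Ramanujan, On the kernelization complexity of colorful motifs, in: Proceedings of IPEC 2010, Lecture Notes in Computer Science 6478, Springer, 2010.

[2] S.K. Choudhary, S.S. Dey, N.V. Sahinidis, New proofs of exact LP reformulations for binary polynomial optimization with bounded treewidth, preprint, Optimization Online, 2026.

[3] M. Conforti, K. Pashkovich, The projected faces property and polyhedral relations, arXiv:1305.3782.

[4] S.A. Cook, The complexity of theorem-proving procedures, in: Proceedings of the Third ACM Symposium on Theory of Computing, 1971, pp. 151–158.

[5] G.B. Dantzig, Optimal solution of a dynamic Leontief model with substitution, Econometrica 23 (1955) 295–302.

[6] M.R. Fellows, G. Fertin, D. Hermelin, S. Vialette, Sharp tractability borderlines for finding connected motifs in vertex-colored graphs, in: Proceedings of ICALP 2007, Lecture Notes in Computer Science 4596, Springer, 2007.

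[7] P. Kolman, M. Koutecký, Extended formulation for CSP that is compact for instances of bounded treewidth, Electronic Journal of Combinatorics 22 (4) (2015) P4.30.

[8] P. Kolman, M. Koutecký, H.R. Tiwary, Extension complexity, MSO logic, and treewidth, arXiv:1507.04907.

[9] L.C. Lau, R. Ravi, M. Singh, Iterative Methods in Combinatorial Optimization, Cambridge University Press, 2011.

[10] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Operations Research 38 (1990) 127–138.

[11] Y.S. Myung, C.H. Lee, D.W. Tcha, On the generalized minimum spanning tree problem, Networks 26 (1995) 231–241.

[12] P.C. Pop, The Generalized Minimum Spanning Tree Problem, PhD thesis, University of Twente, 2002.

[13] P.C. Pop, W. Kern, G. Still, A new relaxation method for the generalized minimum spanning tree problem, European Journal of Operational Research 170 (2006) 900–908.

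[14] A.F. Veinott Jr., Extreme points of Leontief substitution systems, Linear Algebra and its Applications 1 (1968) 181–194.

[15] M.J. Wainwright, M.I. Jordan, Graphical models, exponential families, and variational inference, Foundations and Trends in Machine Learning 1 (2008) 1–305.
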